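\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}

\title{The Exact Number of Prescribable Breakpoints of One-Dimensional Deep ReLU Neural Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many breakpoints of a one-dimensional ReLU network with source channel can be prescribed arbitrarily. For any number $m$ of hidden layers and any widths $n_1\ge1$, $n_2,\dots,n_m\ge2$, this number is $K=\sum_\ell n_\ell+\sum_\ell n_{\ell-1}n_\ell$, the number of hidden parameters modulo positive scaling. Every set of $K$ points consists of breakpoints of one such network, and almost no set of $K+1$ points does. Plonka, Riebe and Kolomoitsev obtained $K$ breakpoints for $m\le3$, under a logarithmic width condition for $m=3$. Our proof is constructive, and it implies that the normalized parameters are independent at every depth. For conventional networks of widths at least two, we determine the corresponding number up to an additive error of $2(m-2)$.
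\end{abstract}

\section{Introduction}

We consider ReLU networks with scalar input, scalar output and $m$ hidden layers of widths $n_1,\dots,n_m$. With $\sigma(x)=\max\{x,0\}$ acting componentwise, such a network computes
\begin{equation}\label{model}
\begin{aligned}
F_1(t)&=tA^{(1)}+b^{(1)},\\
F_\ell(t)&=A^{(\ell)}\sigma(F_{\ell-1}(t))+tc^{(\ell)}+b^{(\ell)},\qquad \ell=2,\dots,m,\\
f(t)&=A^{(m+1)}\sigma(F_m(t))+tc^{(m+1)}+b^{(m+1)},
\end{aligned}
\end{equation}
where $A^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$, $b^{(\ell)},c^{(\ell)}\in\R^{n_\ell}$ and $n_0=n_{m+1}=1$. The terms $tc^{(\ell)}$ form the \emph{source channel} \cite{DDFHP}. As in \cite{PRK}, the set of these functions $f$ is called $\Y_{n_1,\dots,n_m}$. We write $\Y^0_{n_1,\dots,n_m}$ for the conventional model, in which all $c^{(\ell)}$ vanish.

Each $f$ is a continuous piecewise linear spline. By a \emph{breakpoint} we always mean an active one, that is, a point where $f'$ has a nonzero jump. There can be as many as $\prod_\ell(n_\ell+1)-1$ breakpoints \cite{Chen,Serra}, in general far more than there are parameters, so their positions cannot all be free. For a model $\Y$, let $\kappa(\Y)$ be the largest $N$ such that every set of $N$ real numbers is contained in the breakpoint set of some $f\in\Y$. We compare this number with
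\[
K=n_1+\sum_{\ell=2}^m(n_{\ell-1}+1)n_\ell,\qquad K^0=n_1+\sum_{\ell=2}^m n_{\ell-1}n_\ell,
\]
which count the hidden parameters of the two models modulo positive scaling.

Plonka, Riebe and Kolomoitsev \cite[Theorems 3.9 and 4.4]{PRK} showed that $K$ breakpoints can be prescribed if $m=2$ and $n_2\ge2$, and also if
\[
m=3,\qquad n_2\ge2,\qquad n_3\ge\log_2(n_1n_2+n_1+n_2).
\]
In \cite[Remark 4.5]{PRK} they suggest that the last condition may be relaxed and that their idea extends to more layers. They name the main obstacle, which is to keep the breakpoints of earlier layers active.

A related line of work prescribes the whole spline. Daubechies et al.\ \cite[Theorem 3.1]{DDFHP} represent on $[0,1]$ every linear spline with about $mW^2/12$ breakpoints by a conventional network of large constant width $W$ and even depth $m$. Later variants are discussed in \cite[Section 4.2]{Nagler}. These results give the order of $\kappa$ for constant width. Parameter redundancies are studied in \cite{PL,GM}. In particular, Grillo and Mont\'ufar \cite{GM} find an open set of identifiable parameters whenever the input and all hidden layers have width at least two. Their theorem does not cover scalar input, and it does not address arbitrarily given breakpoints.

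Our main result removes both the restriction on the depth and the logarithmic condition.

\begin{theorem}\label{main}
For all $m\ge1$, $n_1\ge1$ and $n_2,\dots,n_m\ge2$ we have $\kappa(\Y_{n_1,\dots,n_m})=K$.
\end{theorem}

No separation or genericity of the points is assumed. As in \cite{PRK}, the network may have further breakpoints. The formula can fail if one of $n_2,\dots,n_m$ equals one, see Remark \ref{widthone}. Without the source channel we come within two breakpoints per layer of the parameter count.

\begin{theorem}\label{conv}
For all $m\ge2$ and $n_1,\dots,n_m\ge2$ we have
\[
K^0-2(m-2)\le\kappa(\Y^0_{n_1,\dots,n_m})\le K^0 .
\]
\end{theorem}

We take two ideas from \cite{PRK}. Each unit oscillates through prescribed zeros, and the breakpoints of deeper layers are placed to the left of all first-layer breakpoints. In contrast to \cite{PRK}, we build the network from the output towards the input, and we control the signs of all later layers at the prescribed points. For this purpose one unit gives up some of its prescribed zeros. Each lost breakpoint is recovered as an additional zero in the next layer.

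Section \ref{sec:upper} contains the upper bounds. In Section \ref{sec:two} we study two consecutive layers and prove the central extension lemma. In Section \ref{sec:more} we derive Theorem \ref{main} and the independence of the parameters. Theorem \ref{conv} is proved in Section \ref{sec:conv}. Throughout, inequalities between vectors, including strict ones, hold in every component, and $\one$ is the vector of ones.

\section{Upper bounds for the number of prescribed knots}\label{sec:upper}

The following lemma makes the parameter count of \cite[Section 4.2]{PRK} precise.

\begin{lemma}\label{upper}
Any $K+1$ breakpoints of a function in $\Y_{n_1,\dots,n_m}$ are algebraically dependent over $\mathbb Q$. The same holds for any $K^0+1$ breakpoints of a function in $\Y^0_{n_1,\dots,n_m}$.
\end{lemma}

\begin{proof}
Proceed through the layers $\ell=1,\dots,m$. If a unit has a nonzero incoming parameter, divide all its incoming parameters by the modulus of that parameter, and multiply its outgoing weights by the same number. This preserves $f$, and afterwards each unit has an incoming parameter in $\{-1,0,1\}$. The field $\mathbb K$ generated by the parameters of the hidden layers therefore has transcendence degree at most $K$, or at most $K^0$ in the conventional case.

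Let $\xi$ be a breakpoint of $f$, and let $\ell$ be minimal such that $\sigma(F_\ell)$ is not affine near $\xi$. Then $F_\ell$ is affine near $\xi$ with coefficients in $\mathbb K$, and one of its components vanishes at $\xi$ with nonzero slope. Hence $\xi\in\mathbb K$.
\end{proof}

Algebraically dependent tuples form a Lebesgue null set. This proves the upper bounds in Theorems \ref{main} and \ref{conv}.

\begin{remark}\label{widthone}
For $\Y_{2,1}$ we have $K=5$, but no function in this model has five breakpoints. Indeed, the scalar function $F_2$ would need two breakpoints and a sign change inside each of its three linear pieces. It would then be negative at one of its breakpoints, and $f$ would be affine there.
\end{remark}

\section{ReLU NN for two consecutive hidden layers}\label{sec:two}

For $y\in\R^n$ define $\psi(y)\in\R^n$ by
\[
\psi(y)_j=\begin{cases}\sigma(y_j)&j\text{ odd},\\-\sigma(-y_j)&j\text{ even}.\end{cases}
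\]
This map is monotone and positively homogeneous. Replacing $\sigma$ by $\psi$ in \eqref{model} does not change the model, since the signs can be absorbed into the parameters. Components with odd or even index will be called odd or even components.

\subsection{Zigzags and their transfer maps}

Let $z=(z_1,\dots,z_n)^T$ with $z_1<\dots<z_n$. Put $I_k=(z_k,z_{k+1})$ for $k=0,\dots,n$, where $z_0=-\infty$ and $z_{n+1}=\infty$. A continuous function $G:\R\to\R^p$ is a \emph{zigzag with vertices $z_1,\dots,z_n$} if $G=(-1)^k\Lambda_k$ on $I_k$, where the affine map $\Lambda_k:\R\to\R^p$ has the components
\[
\Lambda_{k,r}(t)=\mu_{k,r}(t-w_{k,r}),\qquad \mu_{k,r}>0,\quad w_{k,r}\in I_k .
\]
Thus $G$ rises on $I_k$ for even $k$ and falls for odd $k$. Given $G$ up to a vertex, the zeros in the next interval can be chosen freely, and they determine $G$ there. This is the construction of \cite[Lemma 3.10 and Theorem 3.14]{PRK}.

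We call $G$ \emph{ordered} if $w_{k,1}<w_{k,r}$ for all $k$ and all even $r$. A point $t$ lies \emph{beyond} $G$ if it exceeds all $w_{k,r}$. In this case $t>z_n$, and $\Lambda_k(t)>0$ for all $k$.

Let $P_j=(\mu_{j-1,r}+\mu_{j,r})_{r=1}^p>0$. Continuity at $z_j$ gives
\begin{equation}\label{col}
\Lambda_{j-1}(t)+\Lambda_j(t)=(t-z_j)P_j,\qquad j=1,\dots,n.
\end{equation}
With $e=2\lfloor n/2\rfloor$, we define the \emph{last rising piece} $R_G=\Lambda_e$ and the \emph{transfer map}
\begin{equation}\label{transfer}
T(t,y)=\lambda(t)-\sum_{j=1}^n\psi(y)_jP_j,\qquad \lambda=\sum_{k=0}^e\Lambda_k .
\end{equation}
Observe that $y\le\tilde y$ implies $T(t,y)\ge T(t,\tilde y)$. Moreover,
\begin{equation}\label{repr}
G(t)=T(t,t\one-z),\qquad t\in\R .
\end{equation}
Indeed, by \eqref{col} both sides equal $\Lambda_0$ on $I_0$, and the affine pieces of both sides change by $(-1)^j(t-z_j)P_j$ at $z_j$.

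\begin{lemma}\label{signs}
Let $G$ be an ordered zigzag with $n\ge2$ vertices, let $t$ lie beyond $G$, and let $y\in\R^n$.
\begin{enumerate}
\item[(a)] Assume that $y_j\le t-z_j$ for all odd $j$, and that $y_n\le0$ if $n$ is odd. Then $T(t,y)\ge R_G(t)>0$. This applies in particular if all odd components of $y$ are nonpositive.
\item[(b)] Assume that $y_j\le0$ for all odd $j\ge3$ and that $T(t,y)_1\le0$. Then $T(t,y)_r<0$ for all even $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. In \eqref{transfer}, the even indices make nonnegative contributions. Under the assumptions of (a), we obtain from \eqref{col}
\[
T(t,y)\ge\lambda(t)-\sum_{j<e,\ j\text{ odd}}\big(\Lambda_{j-1}(t)+\Lambda_j(t)\big)=\Lambda_e(t).
\]

2. Continuity at $z_k$ yields, for every $r$,
\[
\frac{\Lambda_{k,r}(t)}{\Lambda_{k-1,r}(t)}=\frac{z_k-w_{k-1,r}}{t-w_{k-1,r}}\cdot\frac{t-w_{k,r}}{w_{k,r}-z_k}.
\]
The two factors are positive and strictly decreasing in $w_{k-1,r}$ and $w_{k,r}$, respectively. Fix an even $r$. Since $G$ is ordered, the ratios $\rho_k=\Lambda_{k,r}(t)/\Lambda_{k,1}(t)$ satisfy $\rho_0>\rho_1>\dots>\rho_n>0$. By \eqref{col}, the ratio $\rho=(P_1)_r/(P_1)_1$ lies strictly between $\rho_1$ and $\rho_0$. Hence the linear form $v\mapsto v_r-\rho v_1$ vanishes at $P_1$. It is negative at $\Lambda_k(t)$ for $k\ge1$, and thus at $P_j$ for $j\ge2$. Under the assumptions of (b),
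\[
T(t,y)=\big(t-z_1-\sigma(y_1)\big)P_1+\sum_{k=2}^e\Lambda_k(t)+\sum_{j\text{ even}}\sigma(-y_j)P_j .
\]
Since $e\ge2$, we conclude that $T(t,y)_r<\rho\,T(t,y)_1\le0$.
\end{proof}

\subsection{Extension through further prescribed knots}

We now replace the line $t\one-z$ in \eqref{repr}, to the right of all zeros of $G$, by a new zigzag.

\begin{lemma}\label{ext}
Let $G$ be an ordered zigzag with vertices $z_1,\dots,z_n$, $n\ge2$, and transfer map $T$. Let $N\ge1$, and let $X$ be a set of $N(n+1)$ points beyond $G$. Then there is an ordered zigzag $Y:\R\to\R^n$ with $N$ vertices, with no zero of a component to the right of $\max X$, and with $Y(t)=t\one-z$ for $t\le\min X$, such that the following holds for $H(t)=T(t,Y(t))$. Each $\xi\in X$ has one of two types.
\begin{enumerate}
\item[(I)] The point $\xi$ is a vertex of $Y$ or a zero of exactly one component of $Y$. In addition, $H(\xi)\ge R_G(\xi)$ or $H(\xi)<0$.
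\item[(II)] The function $H$ is affine near $\xi$, and $H(\xi)\le0$. At least one component of $H$ vanishes at $\xi$, and every such component is odd and has nonzero slope.
\end{enumerate}
If $N\ge2$, then also
\begin{equation}\label{tail}
T(t,R_Y(t))<0\qquad\text{for }t>\max X .
\end{equation}
\end{lemma}

\begin{proof}
We construct $Y$ and its vertices $x_1<\dots<x_N$ from left to right. The first falling interval uses $n+1$ points of $X$. Each following pair of a rising and a falling interval uses $2n+2$ points. If $N$ is even, a final rising interval uses the last $n+1$ points.

1. \emph{The first falling interval.} Put $x_1=\min X$ and $Y(t)=t\one-z$ for $t\le x_1$. By \eqref{repr}, $H(x_1)=(-1)^n\Lambda_n(x_1)$. This vector equals $R_G(x_1)$ for even $n$ and is negative for odd $n$, so $x_1$ has type (I).

Assign the next $n$ points as zeros, first to the odd components in decreasing order of their indices, and then to the even components. At each of these points $\xi$ we have $Y(\xi)\le Y(x_1)\le\xi\one-z$, and $Y_n(\xi)\le0$ if $n$ is odd. By Lemma \ref{signs}(a), they have type (I).

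2. \emph{A candidate for a rising interval.} Let $k\le N$ be even, and suppose that the zeros to the right of $x_{k-1}$ have been assigned. Denote the unused points by $a<\tau_1<\tau_2<\cdots$, and put $x_k=a$. Then $Y(a)<0$, so $a$ has type (I) by Lemma \ref{signs}(a).

For $s\in(a,\tau_1]$ consider the affine map $U$ with
\[
U(a)=Y(a),\qquad U_1(s)=0,\qquad U_j(\tau_j)=0,\quad j=2,\dots,n.
\]
For $s=\tau_1$ we have $T(\tau_1,U(\tau_1))>0$ by Lemma \ref{signs}(a). As $s\downarrow a$, we have $U_1(\tau_1)\to\infty$, and all components of $T(\tau_1,U(\tau_1))$ tend to $-\infty$. We fix $s\in(a,\tau_1)$ such that the largest of these components is zero. For $t>a$,
\[
\frac{T(t,U(t))}{t-a}=\lambda'+\frac{\lambda(a)}{t-a}-\sum_{j=1}^n\psi\Big(U'+\frac{U(a)}{t-a}\Big)_jP_j .
\]
Since $\lambda(a)>0$ and $U(a)<0$, every component of this expression is strictly decreasing in $t$. Therefore
\begin{equation}\label{Uneg}
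T(t,U(t))<0\qquad\text{for }t>\tau_1 .
\end{equation}

Suppose that we take $Y=U$ on the interval starting at $a$, and that this interval extends past $\tau_n$. Then $\tau_2,\dots,\tau_n$ have type (I). No component of $U$ vanishes at $\tau_1$, so $H$ is affine near $\tau_1$. The components of $H$ that vanish there have nonzero slope by \eqref{Uneg}, and they are odd by Lemma \ref{signs}(b). Thus $\tau_1$ has type (II). If $k=N$, we take $Y=U$ on $[a,\infty)$ and stop.

3. \emph{A candidate for the next falling interval.} Let $k<N$. We have to treat $\tau_1,\dots,\tau_{2n+1}$. Let $d=\lceil n/2\rceil$ be the number of odd components, and put
\[
\beta=\tau_{n+d},\qquad\gamma=\tau_{n+d+1},\qquad
\theta=\max_r\frac{\lambda_r(\beta)}{(P_1)_r}>0,\qquad
D(t)=\theta\,\frac{\gamma-t}{\gamma-\beta}.
\]
Assume that $t\le\beta$, that $y_1\ge D(t)$, and that the even components of $y$ are nonnegative. Since $\lambda$ increases and $D$ decreases, we then have
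\begin{equation}\label{Dneg}
T(t,y)\le\lambda(t)-y_1P_1\le\lambda(\beta)-\theta P_1\le0,
\end{equation}
and the middle inequality is strict if $t<\beta$ or $y_1>D(t)$.

In both cases below, $Y_1$ gets the zero $\gamma$ in the falling interval, and the $n-d$ even components get the zeros $\tau_{n+d+2},\dots,\tau_{2n+1}$. The other odd components get zeros smaller than $\gamma$. Hence $\tau_{n+d+1},\dots,\tau_{2n+1}$ have type (I) by Lemma \ref{signs}(a).

4. \emph{The case $U_1(\tau_{n+1})>D(\tau_{n+1})$.} Put $x_{k+1}=\tau_{n+1}$ and $Y=U$ on $[a,x_{k+1}]$. Step 2 covers $\tau_1,\dots,\tau_n$. In the falling interval, give the $d-1$ odd components other than $Y_1$ the zeros $\tau_{n+2},\dots,\tau_{n+d}$. Since $Y_1$ and $D$ both vanish at $\gamma$, we have $Y_1>D$ on $[x_{k+1},\beta]$. By \eqref{Dneg}, $H<0$ there. Thus $\tau_{n+1},\dots,\tau_{n+d}$ have type (I).

5. \emph{The case $U_1(\tau_{n+1})\le D(\tau_{n+1})$.} Since $U_1$ increases and $D$ decreases, $U_1(\tau_n)<D(\tau_n)$. We place the vertex one point earlier, at $x_{k+1}=\tau_n$. On $[a,x_{k+1}]$ we take $Y=V$, where $V$ is the affine map with
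\[
V(a)=Y(a),\qquad V_1(\tau_n)=D(\tau_n),\qquad V_j(\tau_{j-1})=0,\quad j=2,\dots,n.
\]
Then $V>U$ on $(a,\infty)$, and the zero of $V_1$ lies in $(a,s)$. For $t\ge\tau_1$ we have $V_1(t)>U_1(t)>0$, and hence
\begin{equation}\label{Vneg}
T(t,V(t))<T(t,U(t))\le0 .
\end{equation}
So $\tau_1,\dots,\tau_n$ have type (I).

In the falling interval we now have $Y_1=D$. Give the other odd components the zeros $\tau_{n+1},\dots,\tau_{n+d-1}$. These points have type (I) by \eqref{Dneg}. Near the remaining point $\beta$, only the first component of $\psi(Y)$ is nonzero, so $H(t)=\lambda(t)-D(t)P_1$. This map is affine with positive slopes. Its largest component at $\beta$ is zero by the choice of $\theta$. By Lemma \ref{signs}(b), $\beta$ has type (II).

6. In every interval the zero of $Y_1$ precedes the zeros of the even components, so $Y$ is ordered. No zero exceeds $\max X$. For $N\ge2$, the map $R_Y$ is one of the maps $U$ or $V$, and \eqref{tail} follows from \eqref{Uneg} or \eqref{Vneg}.
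\end{proof}

\section{ReLU NN for arbitrarily many hidden layers}\label{sec:more}

In this section, $n_1\ge1$ and $n_2,\dots,n_m\ge2$. An \emph{alternating network} has the form
\begin{equation}\label{alt}
\begin{aligned}
G_1(t)&=t\one-x,\\
G_\ell(t)&=T_\ell(t,G_{\ell-1}(t)),\qquad\ell=2,\dots,m,\\
f(t)&=\omega^T\psi(G_m(t))+ct+b .
\end{aligned}
\end{equation}
Here $x\in\R^{n_1}$, $\omega>0$ and $T_\ell(t,y)=\lambda^{(\ell)}(t)-P^{(\ell)}\psi(y)$, where $\lambda^{(\ell)}$ is affine and $P^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$ has positive entries. Every such $f$ belongs to $\Y_{n_1,\dots,n_m}$.

\subsection{Propagation of breakpoints to the output}

For $t\in\R$ and $y\in\R^{n_\ell}$ put $y^{(\ell)}=y$ and $y^{(k)}=T_k(t,y^{(k-1)})$ for $k>\ell$. We call $(t,y)$ \emph{regular at level $\ell$} if for each $k=\ell+1,\dots,m$ either $y^{(k)}>0$ or $y^{(k)}<0$. No sign condition is imposed on $y$ itself, and every pair is regular at level $m$.

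A piecewise affine vector function has a \emph{one-signed kink} at $\xi$ if the jump $J$ of its derivative satisfies $J\ne0$ and either $J\ge0$ or $J\le0$.

\begin{lemma}\label{prop}
If $(\xi,G_\ell(\xi))$ is regular at level $\ell$ and $\psi(G_\ell)$ has a one-signed kink at $\xi$, then $\xi$ is a breakpoint of $f$.
\end{lemma}

\begin{proof}
We show for $k=m,m-1,\dots,\ell$ that $f-(-1)^{m-k}v_k^T\psi(G_k)$ is affine near $\xi$ for some $v_k>0$. Take $v_m=\omega$. For $k>\ell$, regularity gives $\psi(G_k)=EG_k$ near $\xi$, where the diagonal matrix $E$ projects onto the odd or onto the even components. Since $n_k\ge2$, we have $E\ne0$. Hence $v_{k-1}^T=v_k^TEP^{(k)}$ is positive and has the required property. The jump of $f'$ at $\xi$ is thus $\pm v_\ell^TJ\ne0$.
\end{proof}

\begin{remark}\label{kinks}
Let $Y$ be a zigzag with at least two components. At a vertex, all components of $Y$ have the same strict sign, and so do the jumps of their derivatives. Hence $\psi(Y)$ has a one-signed kink there. The same is true at a zero of exactly one component. At a point of type (II) in Lemma \ref{ext}, $\psi(H)$ has a one-signed kink, since each vanishing component is odd and contributes the jump $|H_r'|>0$.
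\end{remark}

\subsection{Construction of deep NN models with prescribed knots}

Together with Lemma \ref{upper}, the next result proves Theorem \ref{main}.

\begin{theorem}\label{constr}
For arbitrary $t_1<\dots<t_K$ there are $x,T_2,\dots,T_m$ as in \eqref{alt} such that $t_1,\dots,t_K$ are breakpoints of $f$ for all $\omega>0$ and $b,c\in\R$. Moreover,
\begin{equation}\label{left}
G_m(t)=t\one-(t_1,\dots,t_{n_m})^T
\end{equation}
on an open half-line containing $(-\infty,t_{n_m}]$.
\end{theorem}

\begin{proof}
For $m=1$ take $x=(t_1,\dots,t_K)^T$. For $m\ge2$ we use induction on $m$ and prove two further properties.
\begin{enumerate}
\item[(i)] The function $G_2$ is an ordered zigzag with vertex vector $x$ and transfer map $T_2$. Every $t>t_K$ lies beyond $G_2$.
\item[(ii)] Let $n_1\ge2$ and $t>t_K$. If $y\le0$ or $y\ge R_{G_2}(t)$, then $(t,y)$ is regular at level $2$.
\end{enumerate}

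1. Let $m=2$. As in \cite{PRK}, take the zigzag $G_2$ with first piece \eqref{left}, vertices $x_k=t_{k(n_2+1)}$ and zeros $w_{k,r}=t_{k(n_2+1)+r}$. Let $T_2$ be its transfer map. Then (i) holds by \eqref{repr}, and (ii) is trivial. All $t_i$ are breakpoints by Remark \ref{kinks} and Lemma \ref{prop}.

2. Let $m\ge3$. The count belonging to the widths $n_2,\dots,n_m$ is $K'=K-n_1(n_2+1)$. Apply the induction hypothesis to these widths and to $t_1,\dots,t_{K'}$, and number the levels of the resulting network by $2,\dots,m$. We obtain a first layer $t\one-z$ with $z\in\R^{n_2}$ and maps $T_3,\dots,T_m$. Here $T_3$ is the transfer map of an ordered zigzag $G$ with vertex vector $z$. Since $n_2\ge2$, property (ii) reads
\begin{equation}\label{IH}
t>t_{K'}\ \text{ and }\ \big(y\le0\text{ or }y\ge R_G(t)\big)\quad\Longrightarrow\quad(t,y)\text{ is regular at level }3 .
\end{equation}

Apply Lemma \ref{ext} to $G$ with $N=n_1$ and $X=\{t_{K'+1},\dots,t_K\}$. Let $x$ be the vertex vector and $T_2$ the transfer map of the resulting zigzag $Y$. By \eqref{repr}, the network \eqref{alt} then has $G_2=Y$ and $G_3=H$, so (i) holds. Since $Y(t)=t\one-z$ for $t\le t_{K'+1}$, the levels $2,\dots,m$ are unchanged on this half-line. Hence $t_1,\dots,t_{K'}$ remain breakpoints, and \eqref{left} is preserved.

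3. Let $\xi\in X$. For both types, $(\xi,G_3(\xi))$ is regular at level $3$ by \eqref{IH}. If $\xi$ has type (II), it is a breakpoint by Remark \ref{kinks} and Lemma \ref{prop} with $\ell=3$. If $\xi$ has type (I), then $G_3(\xi)>0$ or $G_3(\xi)<0$. Thus $(\xi,G_2(\xi))$ is regular at level $2$, and the same argument applies with $\ell=2$.

4. It remains to verify (ii). Let $n_1\ge2$ and $t>t_K$. If $y\le0$, then $T_3(t,y)\ge R_G(t)>0$ by Lemma \ref{signs}(a). If $y\ge R_Y(t)$, then $T_3(t,y)\le T_3(t,R_Y(t))<0$ by \eqref{tail}. In both cases, \eqref{IH} shows that $(t,y)$ is regular at level $2$.
\end{proof}

\begin{example}
For four hidden layers of width two we have $K=20$. For $t_i=i$, the construction gives $x=(15,18)^T$ and
\begin{align*}
T_2(t,y)&=\begin{pmatrix}3517t/56-31401/28\\13t/4-105/2\end{pmatrix}-\begin{pmatrix}7&3461/56\\5/2&9/4\end{pmatrix}\psi(y),\\
T_3(t,y)&=\begin{pmatrix}77t/2-453\\13t/4-33\end{pmatrix}-\begin{pmatrix}7&75/2\\5/2&9/4\end{pmatrix}\psi(y),\\
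T_4(t,y)&=\begin{pmatrix}7t-37\\7t/4-13/2\end{pmatrix}-\begin{pmatrix}3&6\\3/2&3/4\end{pmatrix}\psi(y).
\end{align*}
The points $13$ and $19$ have type (II). They are zeros of the first components of $G_4$ and $G_3$, respectively.
\end{example}

\subsection{Independence of the parameters}

By \cite[Corollary 4.7]{PRK}, the model \eqref{model} can be normalized such that $A^{(1)}=\one$ and $c^{(\ell)}\in\{-1,0,1\}^{n_\ell}$ for $\ell=2,\dots,m$. Besides these signs, $K+n_m+2$ real parameters remain. Their independence is the subject of \cite[Theorems 3.18 and 4.8]{PRK} for $m=2,3$. It now follows at every depth.

\begin{corollary}
For every $\alpha\in\R$ there is an $f\in\Y_{n_1,\dots,n_m}$ that has no normalized representation in which one of the real parameters equals $\alpha$. Hence fixing any of these parameters makes the model strictly smaller.
\end{corollary}

\begin{proof}
Choose the $K+n_m+2$ numbers $t_i$, $\omega_j>0$, $b$, $c$ algebraically independent over $\mathbb Q(\alpha)$, and take $f$ from Theorem \ref{constr}. Let $\mathbb K$ be generated over $\mathbb Q(\alpha)$ by the parameters of a normalized representation of $f$. This field contains the slopes and intercepts of all pieces of $f$, and therefore all $t_i$. By \eqref{left}, the jump of $f'$ at $t_j$ is $\pm\omega_j$ for $j\le n_m$, so $\omega_j\in\mathbb K$. The leftmost piece is $ct+b+\sum_{j\text{ even}}\omega_j(t-t_j)$, so $b,c\in\mathbb K$. Thus $\mathbb K$ has transcendence degree at least $K+n_m+2$ over $\mathbb Q(\alpha)$, and none of its $K+n_m+2$ generators can equal $\alpha$.
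\end{proof}

\section{ReLU NN without source channel}\label{sec:conv}

We again add layers at the input side. This time we give up two breakpoints per step in order to make two units dominate all others.

\begin{proof}[Proof of Theorem \ref{conv}]
By Lemma \ref{upper}, only the lower bound remains. For $y\in\R^n$, $n\ge2$, and $C>0$ put
\begin{align*}
\varphi(y)&=\big(\sigma(y_1),\dots,\sigma(y_{n-1}),\sigma(-y_n)\big)^T,\\
\Gamma_n(C)&=\Big\{u\in[0,\infty)^n:\ u_1+u_n>C\Big(1+\sum_{1<j<n}u_j\Big)\Big\}.
\end{align*}
Consider conventional networks $\Phi(\varphi(t\one-z))$ with first width $n$, where $\Phi$ comprises everything after the first activation. We call such a network \emph{admissible} if $\Phi$ agrees on some $\Gamma_n(C)$ with an affine function whose gradient $g$ satisfies
\[
g_j\ne0\quad(j=1,\dots,n),\qquad g_1+\dots+g_{n-1}\ne0 .
\]
We show by induction on $m\ge1$ that any $K^0-2\max\{m-2,0\}$ points are breakpoints of an admissible network, with $z_1<\dots<z_n$ not exceeding the largest point. For $m=1$, let $z$ consist of the given points, and let $\Phi(u)=u_1+\dots+u_n$.

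1. \emph{Adding a layer.} Take an admissible network for the smallest points, and let $N\ge2$ be the width of the new first layer. This layer increases $K^0$ by $N+(N-1)n$. Let $Z:\R\to\R^n$ be a zigzag, not necessarily ordered, whose vertices $x_1<\dots<x_{N-1}$ exceed the old points and which equals $t\one-z$ for $t\le x_1$. Let $x_N$ lie beyond $Z$.

For $k<N$ let $A_k$ be the jump of $Z'$ at $x_k$, so that $(-1)^kA_k>0$. Put $A_N=-\one$ and $A=(A_1,\dots,A_N)$. Then
\[
Y(t)=x_N\one-z+A\varphi(t\one-x)
\]
agrees with $Z$ on $(-\infty,x_N]$. The function $f=\Phi(\varphi(Y))$ is a conventional network with one more layer, and it retains the old prescribed breakpoints.

Since $A_1<0$ and $A_N<0$, we have $x_N\one-z+Av<-C\one$ for all $v\in\Gamma_N(\tilde C)$ if $\tilde C$ is large. The image of this vector under $\varphi$ has only its last component nonzero and lies in $\Gamma_n(C)$. Thus $v\mapsto\Phi(\varphi(x_N\one-z+Av))$ is affine on $\Gamma_N(\tilde C)$, with gradient $\tilde g_k=-g_n(A_k)_n\ne0$. Further,
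\[
\tilde g_1+\dots+\tilde g_{N-1}=-g_n(\eta-1),
\]
where $\eta$ is the slope of the last piece of $Z_n$. So the new network is admissible if $\eta\ne1$.

2. \emph{The step to $m=2$.} Use the $N+(N-1)n$ new points, in increasing order, as $x_1$, then $n$ zeros, then $x_2$, and so on up to $x_N$. If $\eta=1$, exchange the last zeros of $Z_1$ and $Z_n$, which changes $\eta$. Here $f=\one^T\varphi(Y)$, so every zero is a breakpoint. The jump of $f'$ at $x_k$ is $-(A_k)_n$ or $\sum_{j<n}(A_k)_j$, and both are nonzero.

3. \emph{The step to $m\ge3$.} There are $N+(N-1)n-2$ new points. Let $\tau$ be the smallest, and let $\delta\in(0,1)$ be small. Put $x_1=\tau-\delta$. In the first falling interval, give $Z_n$ the zero $x_1+\delta^2$ and $Z_1$ the zero $\tau$. Use the remaining points as the other $n-2$ zeros in this interval, then as $x_2$, then $n$ zeros, and so on up to $x_N$. In rising intervals let the zero of $Z_1$ precede that of $Z_n$, and in falling intervals use the reverse order. Every new point $\xi$ then satisfies $Y_1(\xi)>0$ or $Y_n(\xi)<0$.

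Let $\delta\to0$. The values and slopes of $Z_2,\dots,Z_{n-1}$ remain bounded on $[\tau,x_N]$. The slopes of $Z_1$ and $Z_n$ in the first falling interval are $-(x_1-z_1)/\delta$ and $-(x_1-z_n)/\delta^2$, so $Z_1(x_2)$ and $Z_n(x_2)$ tend to $-\infty$. To the right of $x_2$, each component is its value at $x_2$ times a function independent of $\delta$. On $[\tau,x_2]$ we have $Z_n\le Z_n(\tau)=-(x_1-z_n)(1-\delta)/\delta$. Consequently $|\eta|\to\infty$, and at each new point $Y_1(\xi)\to\infty$ or $Y_n(\xi)\to-\infty$.

For small $\delta$ it follows that $\eta\ne1$ and that $\varphi(Y(t))\in\Gamma_n(C)$ near each new point. There, $f-g^T\varphi(Y)$ is constant. Each prescribed zero belongs to exactly one component and is therefore a breakpoint. At $x_k$ with $k\ge2$, the jump of $f'$ is
\[
\begin{cases}
-g_n(A_k)_n& k\text{ even},\\
\sum_{j<n}g_j(A_k)_j& k\text{ odd},\ k<N,\\
-(g_1+\dots+g_{n-1})& k=N\text{ odd}.
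\end{cases}
\]
The first and the last expression are nonzero by admissibility. The second is nonzero for small $\delta$, because $|(A_k)_1|\to\infty$ while its other terms remain bounded. Hence all new points are breakpoints.
\end{proof}

\begin{remark}
For $m=2$, Theorem \ref{conv} gives the exact value $n_1n_2+n_1$, which is stated in \cite[Section 3.3]{PRK} and illustrated there by an example. For constant width $W\ge2$, it places $\kappa$ within $2(m-2)$ of $(m-1)W^2+W$. We do not know whether the upper bound $K^0$ is always attained for $m\ge3$.
\end{remark}

\end{document}
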